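# Reusing Quasi-Newton Information in Dual Space when the Jacobian Changes: Convergence Bounds with a Doubly Logarithmic Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quadratically penalized nonlinear least-squares problems with few observations are conveniently solved by a Gauss-Newton method whose inner iterations take place in the dual space. For such iterations, Gratton, Gürol and Toint constructed a quasi-Newton preconditioner and proved a convergence bound in the primal energy norm. The bound is established for the Jacobian from which the preconditioner was built, although the Jacobian changes at every Gauss-Newton step. This paper removes that restriction, in exact arithmetic, for the preconditioner initialized with the background covariance. Suppose that we know a bound $\nu$ on the old preconditioned condition number and a bound $\varepsilon$, not necessarily small, on the scaled change of the Jacobian. A dual algorithm is proposed which reuses the stored vectors without recomputing them. Its primal error decreases at the conjugate-gradient rate for an explicit condition number $\kappa\le(\sqrt\nu+2\varepsilon)^2$, up to an absolute constant and a delay of at most $2\log_2\log_2L+7$ matrix-vector products. Here $L\ge4$ is any bound on $\varepsilon$ times the norm of the old scaled Jacobian. For fixed $\nu$ and $\varepsilon>0$, large $L$, and unrestricted dimension and memory, both the rate and the term $2\log_2\log_2L$ are shown to be optimal among all dual methods, randomized or not, that are given the same approximation of the old dual matrix.

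**Keywords:** Data assimilation, dual-space minimization, limited memory preconditioning, sequences of linear systems, matrix-vector complexity

## 1 Introduction

This paper is concerned with the sequence of linear least-squares problems produced by the Gauss-Newton method on a nonlinear regression with a quadratic penalty. The standard example is variational data assimilation, in which $n$ unknowns are estimated from $m\ll n$ observations (see Daužickaitė et al. 2025). Products with the Jacobian require model integrations, so the number of such products is the relevant measure of cost.

Dual methods replace the $n$-vectors of the inner iterations by $m$-vectors. The PSAS method (Courtier 1997) and its minimum-residual variant (El Akkraoui and Gauthier 2010) solve the dual system directly. The Restricted Preconditioned Conjugate Gradient (RPCG) method (Gratton and Tshimanga 2009) reproduces the primal conjugate-gradient iterates, provided that the primal and dual preconditioners satisfy a compatibility relation.

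Our starting point is the work of Gratton, Gürol and Toint (2013). They showed that the limited memory quasi-Newton preconditioner (Morales and Nocedal 2000) has a compatible dual form, and they bounded the primal error of RPCG in terms of the preconditioned dual spectrum. However, compatibility is obtained for the Jacobian that generated the secant pairs, and it is generally lost at the next outer iteration. This difficulty is discussed by Gürol (2013). It can be avoided by recomputing the pairs, at a cost in products proportional to their number.

Other results on reusing a preconditioner do not settle the matter. Diouane, Gürol, Mouhtal and Orban (2026) compare a scaled spectral preconditioner with deflation on a perturbed system. Their analysis is asymptotic in the perturbation, uses exact eigenpairs, and measures the error in the norm of the system being solved. One may also apply a Nyström preconditioner (Frangella, Tropp and Udell 2023) to the dual system. But the usual conversion of a dual error into a primal one loses a power of the norm of the Jacobian, which costs a number of iterations logarithmic in that norm. Such a dependence is present in the dual analyses of Lacotte and Pilanci (2020) and of Dereziński and Sidford (2025).

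Our purpose is to extend the bound of Gratton et al. (2013) to a changing Jacobian and to determine the price of this extension. Given bounds on the old condition number and on the change, we show that the logarithm just mentioned can be replaced by a double logarithm. We also show that dual methods cannot do better in the worst case, whereas primal methods suffer no such delay.

The paper is organized as follows. Section 2 recalls the known bound, presents the new algorithm and proves its convergence bound (Theorem 2.6). It also derives a preconditioner which is compatible with the new Jacobian. The matching lower bound (Theorem 3.1) is the subject of Section 3, and Section 4 contains our conclusions. Exact arithmetic is assumed throughout.

## 2 Dual Iterations with a Changing Jacobian

### 2.1 Problem Formulation

After a shift of the unknown, a Gauss-Newton subproblem takes the form

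$$\min_{\delta v\in\mathbb R^n}\ \tfrac12\|\delta v\|^2_{B^{-1}}+\tfrac12\|H\delta v-d\|^2_{R^{-1}},\tag{2.1}$$

where $H$ is the $m\times n$ Jacobian, the covariance matrices $B$ and $R$ are symmetric positive definite, and $\|x\|_W^2=x^TWx$. We replace $H$ by $R^{-1/2}HB^{1/2}$, $d$ by $R^{-1/2}d$ and $\delta v$ by $B^{-1/2}\delta v$, so that $B$ and $R$ become identity matrices. Unmarked norms are Euclidean or spectral, $\preceq$ is the semidefinite order, $e_j$ is a coordinate vector, and $x_+=\max(x,0)$. We set

$$A=I+H^TH,\qquad M=HH^T,\qquad S=I+M.$$

The solution of (2.1) is $\delta v_*=H^T\lambda_*$, where $S\lambda_*=d$. The objective exceeds its minimum by $\frac12\|\delta v-\delta v_*\|_A^2$. Since $HAH^T=MS$, we have

$$\|H^T\lambda-\delta v_*\|_A^2=(\lambda-\lambda_*)^TMS(\lambda-\lambda_*)\le\|d-S\lambda\|^2.\tag{2.2}$$

The matrices of an earlier subproblem are denoted by $H_0$, $A_0$, $M_0$ and $S_0$.

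### 2.2 Quasi-Newton Limited Memory Information

Consider $\ell\ge1$ vectors $\widehat p_j$, typically search directions of the earlier subproblem, such that $p_j=H_0^T\widehat p_j\ne0$. Let $\widehat q_j=S_0\widehat p_j$, $q_j=A_0p_j$ and $\tau_j=1/(q_j^Tp_j)$. The quasi-Newton preconditioner is $P=P_\ell$, where

$$P_0=I,\qquad P_{j+1}=(I-\tau_jp_jq_j^T)P_j(I-\tau_jq_jp_j^T)+\tau_jp_jp_j^T.\tag{2.3}$$

In the original variables, this initialization is $P_0=B$. From the stored vectors $\widehat p_j$, $\widehat q_j$, $M_0\widehat p_j$ and $M_0\widehat q_j$, Gratton et al. (2013, Lemma 2.1) construct a matrix $G$ for which the compatibility relation

$$PH^T=H^TG\tag{2.4}$$

holds with $H=H_0$. Let $\nu_{\min}$ and $\nu_{\max}$ be the extreme eigenvalues of $PA_0$ on its invariant subspace $\operatorname{range}(H_0^T)$. If $H=H_0$, their Lemmas 2.3 and 2.4 give, for the RPCG iterates,

$$\|\delta v_{k+1}-\delta v_*\|_A\le2\left(\frac{\sqrt{\nu_{\max}}-\sqrt{\nu_{\min}}}{\sqrt{\nu_{\max}}+\sqrt{\nu_{\min}}}\right)^k\|\delta v_*\|_A.\tag{2.5}$$

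A small change of the Jacobian can destroy this conclusion. Take $H_0=\operatorname{diag}(a,1)$ and the single direction $\widehat p_0=e_1$. Then $G=\operatorname{diag}(1/(1+a^2),1)$, $\nu_{\min}=1$ and $\nu_{\max}=2$. Let $H=H_0+\varepsilon e_2e_1^T$, with $\varepsilon>0$ and $a\varepsilon>2+\varepsilon^2$. The form $d^TMGd$ is positive at $d=e_2$, while at $d=e_1-e_2$ it is less than $2+\varepsilon^2-a\varepsilon<0$. It therefore vanishes at some $d\ne0$. As this form is the numerator of the first step length and the denominator of the next coefficient, RPCG breaks down for that $d$.

The stored vectors nevertheless contain useful information, which we extract as a Nyström approximation.

**Lemma 2.1** *Let $V=[\widehat p_0,\dots,\widehat p_{\ell-1},\widehat q_0,\dots,\widehat q_{\ell-1}]$ and*

$$\widehat M=(M_0V)(V^TM_0V)^+(M_0V)^T,\tag{2.6}$$

*where the superscript $+$ denotes the pseudo-inverse. Then $\nu_{\min}\le1\le\nu_{\max}$ and $0\preceq\widehat M\preceq M_0\preceq\widehat M+(\nu_{\max}-1)I$.*

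**Proof.** The secant equation $PA_0p_{\ell-1}=p_{\ell-1}$ gives the first assertion.

Let $u$ be a unit vector orthogonal to $\operatorname{range}(V)$, and set $g=H_0^Tu$ and $x=u^TM_0u$. Since $M_0\widehat p_j=\widehat q_j-\widehat p_j$, the vector $g$ is orthogonal to every $p_j$. Hence (2.3) gives $g^TPg=g^Tg=x$. The vector $y=A_0^{-1}g=H_0^TS_0^{-1}u$ belongs to $\operatorname{range}(H_0^T)$, and $PA_0$ is self-adjoint in the $A_0$ inner product. Therefore

$$x=y^TA_0PA_0y\le\nu_{\max}\,y^TA_0y=\nu_{\max}\,u^TM_0S_0^{-1}u\le\nu_{\max}\frac{x}{1+x},$$

the last step being Jensen's inequality. Thus $x\le\nu_{\max}-1$.

For any vector $z$, we have $z^T(M_0-\widehat M)z=\min_c\,(z-Vc)^TM_0(z-Vc)\ge0$. Taking for $Vc$ the orthogonal projection of $z$ on $\operatorname{range}(V)$ bounds this minimum by $(\nu_{\max}-1)\|z\|^2$. □

From now on, we only assume that a matrix $\widehat M$ and numbers $\nu\ge1$ and $\varepsilon\ge0$ are known such that

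$$0\preceq\widehat M\preceq H_0H_0^T\preceq\widehat M+(\nu-1)I,\qquad\|H-H_0\|\le\varepsilon.\tag{2.7}$$

By Lemma 2.1, the matrix (2.6) is admissible for any $\nu\ge\nu_{\max}$, and in particular for $\nu=\nu_{\max}/\nu_{\min}$. Its rank is at most $2\ell$, and forming it requires no new product with a Jacobian. We exclude the case $(\nu,\varepsilon)=(1,0)$, in which $M=\widehat M$ is known.

### 2.3 Solving the Linearized Problem

For $x\ge0$, define

$$\phi_+(x)=1+\big(\sqrt{x+\nu-1}+\varepsilon\big)^2,\qquad\phi_-(x)=1+\big((\sqrt x-\varepsilon)_+\big)^2.$$

The rate of our method is given by

$$\kappa=\max_{x\ge0}\frac{\phi_+(x)}{\phi_-(x)},\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.\tag{2.8}$$

The ratio exceeds one and tends to one at infinity, so the maximum is attained at some $x=s^2$ with $s\ge0$. We set

$$h=\sqrt{s^2+\nu-1},\quad\theta=\nu-1+\varepsilon h+\frac{h}{h+\varepsilon},\quad\sigma=\sqrt{\nu-1}+\varepsilon,\quad D=I+\widehat M/\theta.\tag{2.9}$$

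**Lemma 2.2** *Suppose that (2.7) holds. Then*

1. *$\sqrt\kappa\le\sqrt\nu+2\varepsilon$, with $\kappa=\nu$ if $\varepsilon=0$, and $s>\varepsilon$ if $\varepsilon>0$;*
2. *$\theta\ge\varepsilon^2$ and $2\theta\ge1+\sigma^2$;*
3. *the eigenvalues of $D^{-1}S$ lie in $[a,\kappa a]$, for some $a\in(0,1]$ depending only on $\nu$ and $\varepsilon$.*

**Proof.** With $y=(\sqrt x-\varepsilon)_+$, the triangle inequality gives

$$\sqrt{\phi_+(x)}\le\sqrt{\nu+x}+\varepsilon\le\sqrt{\nu+y^2}+2\varepsilon\le(\sqrt\nu+2\varepsilon)\sqrt{\phi_-(x)}.$$

If $\varepsilon=0$, the ratio is $(\nu+x)/(1+x)$, so that $s=0$ and $\kappa=\theta=\nu$. If $\varepsilon>0$, the ratio increases on $[0,\varepsilon^2]$ and has a positive derivative at $\varepsilon^2$, so that $s>\varepsilon$. This proves the first item.

In both cases $h\ge\varepsilon$, and hence $\theta\ge\nu-1+\varepsilon^2+\frac12$. The second item follows because $\sigma^2\le2(\nu-1)+2\varepsilon^2$.

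Let $\beta=1+\varepsilon/h$. We claim that

$$\phi_+(x)\le\beta(\theta+x)\le\kappa\phi_-(x)\qquad(x\ge0).\tag{2.10}$$

This is immediate if $\varepsilon=0$. Otherwise, $\kappa\phi_--\phi_+$ attains its minimum value zero at the interior point $s^2$, so $\phi_+$ and $\kappa\phi_-$ have a common tangent there. Direct computation shows that this tangent is $\beta(\theta+x)$. Since $\phi_+$ is concave and $\phi_-$ is convex, (2.10) follows.

Now let $u$ be a unit vector and $x=u^T\widehat Mu$. By (2.7), $\sqrt x\le\|H_0^Tu\|\le\sqrt{x+\nu-1}$, and therefore $\phi_-(x)\le u^TSu\le\phi_+(x)$. As $u^TDu=(\theta+x)/\theta$, we obtain $aD\preceq S\preceq\kappa aD$ with $a=\beta\theta/\kappa$. Taking $x=0$ in (2.10) shows that $a\le1$. □

Thus $D$ is a good preconditioner for the dual system. To obtain a comparable bound in the primal norm, we surround the preconditioned iterations by two short sweeps of shifted Richardson steps. The shifts are

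$$t_0=\theta,\qquad t_j=2^{\,2^{j-1}+j+1}\,\theta\quad(j\ge1),\tag{2.11}$$

and $J$ is the least integer $j\ge0$ such that $t_j\ge4\varepsilon\|\widehat M\|^{1/2}$.

> **Algorithm 2.1: Dual minimization with shifted sweeps**
>
> 1. Set $\lambda=d$ and $r=-Md$.
> 2. For $j=J,J-1,\dots,0$: set $z=(t_jI+\widehat M)^{-1}r$, $\ \lambda\leftarrow\lambda+z$, $\ r\leftarrow r-Sz$.
> 3. Update $\lambda$ and $r$ by $k$ iterations of MINRES on $S\lambda=d$, preconditioned by $D^{-1}$.
> 4. For $j=0,1,\dots,J$: set $z=(t_jI+\widehat M)^{-1}r$, $\ \lambda\leftarrow\lambda+z$, $\ r\leftarrow r-Sz$.
> 5. Set $w=d-r-\lambda$ and $\alpha=d^Tw/(\lambda^Tw+w^Tw)$, with $\alpha=0$ if $w=0$. Return $\delta v=H^T(\alpha\lambda)$.

The relation $r=d-S\lambda$ holds throughout. Step 3 minimizes $\|r\|_{D^{-1}}$ over corrections in the $k$-th preconditioned Krylov space (Paige and Saunders 1975). In Step 5 we have $w=M\lambda$, and $\alpha$ minimizes (2.1) along $H^T\lambda$.

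The algorithm uses at most $k+2J+3$ products with $M$, followed by the usual recovery of $\delta v$. Apart from $\widehat M$, it stores a fixed number of $m$-vectors. For the choice (2.6), the shifted systems are solved by the Sherman-Morrison-Woodbury formula.

### 2.4 Convergence Properties

The difference $M-\widehat M$ may be as large as $\varepsilon\|H_0\|$, but its large part has a special form.

**Lemma 2.3** *Suppose that (2.7) holds. Then*

$$M-\widehat M=\widehat M^{1/2}X^T+X\widehat M^{1/2}+W,\qquad\|X\|\le\varepsilon,\qquad0\preceq W\preceq\sigma^2I.$$

**Proof.** Let $E=H-H_0$ and $Q=H_0^+\widehat M^{1/2}$. The inequality $\widehat M\preceq H_0H_0^T$ implies $H_0Q=\widehat M^{1/2}$ and $QQ^T\preceq I$. Set $Q'=(I-QQ^T)^{1/2}$ and $X=EQ$. Then

$$M=(\widehat M^{1/2}+X)(\widehat M^{1/2}+X)^T+(HQ')(HQ')^T.$$

This is the required identity, with $W=YY^T$ and

$$Y=[X,\ HQ']=E\,[Q,\ Q']+[0,\ H_0Q'].$$

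Finally, $\|[Q,\ Q']\|=1$ and $(H_0Q')(H_0Q')^T=M_0-\widehat M$, so that $\|Y\|\le\sigma$. □

A step with shift $t_j$ multiplies the error $\lambda_*-\lambda$ by $F_j=I-(t_jI+\widehat M)^{-1}S$, and it multiplies the residual by $F_j^T$. With

$$\Phi=F_0F_1\cdots F_J,$$

Step 2 therefore multiplies the error by $\Phi$, and Step 4 multiplies the residual by $\Phi^T$. The next lemma is the central estimate. It shows that a sweep passes from the Euclidean norm to the $D$-norm with a bounded loss, however large $\|D\|$ may be.

**Lemma 2.4** *Suppose that (2.7) holds, and let $\gamma=\varepsilon^2/\theta$. Then*

$$\|D^{1/2}\Phi\|^2\le\Gamma:=\Big(1+\frac{\varepsilon\|\widehat M\|^{1/2}}{t_J}\Big)^2(1+9\gamma)\exp(5\gamma/4)<55.$$

**Proof.** Define $\|y\|_{(j)}^2=\|y\|^2+\|\widehat M^{1/2}y\|^2/t_j$, so that $\|y\|_{(0)}=\|y\|_D$. Fix $j$ and $y$, and write $t=t_j$ and $u=F_jy$. By Lemma 2.3,

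$$(tI+\widehat M)u=\big((t-1)I-W-\widehat M^{1/2}X^T-X\widehat M^{1/2}\big)y.$$

Since $2t\ge1+\sigma^2$, we have $\|(t-1)I-W\|\le t$. Multiplication by $u^T/t$ then gives

$$\|u\|_{(j)}^2\le\|u\|\Big(\|y\|+\frac\varepsilon t\|\widehat M^{1/2}y\|\Big)+\frac{\|\widehat M^{1/2}u\|}{\sqrt t}\cdot\frac{\varepsilon\|y\|}{\sqrt t}.$$

By the Cauchy-Schwarz inequality,

$$\|F_jy\|_{(j)}^2\le\Big(\|y\|+\frac{\varepsilon}{t_j}\|\widehat M^{1/2}y\|\Big)^2+\frac{\varepsilon^2}{t_j}\|y\|^2.\tag{2.12}$$

Let $c_j=1+\varepsilon^2/t_j+\varepsilon^2t_{j+1}/t_j^2$. A second use of the Cauchy-Schwarz inequality yields

$$\|F_jy\|_{(j)}^2\le c_j\|y\|_{(j+1)}^2,$$

which we apply for $j<J$. For $j=J$, (2.12) gives directly

$$\|F_Jy\|^2_{(J)}\le c_J\big(1+\varepsilon\|\widehat M\|^{1/2}/t_J\big)^2\|y\|^2.$$

It remains to bound the product of the $c_j$. Since $t_1=8\theta$, we have $c_0=1+9\gamma$. For $j\ge1$, (2.11) gives $\theta t_{j+1}/t_j^2=2^{-j}$ and $\theta/t_j\le2^{-j-2}$, so that $c_j\le1+\frac54\gamma2^{-j}$. Hence $\prod_{j\ge1}c_j\le\exp(5\gamma/4)$, which proves the first inequality. As $\gamma\le1$, the definition of $J$ gives $\Gamma\le\frac{25}{16}\cdot10\exp(5/4)<55$. □

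We also need a weighted version of the Chebyshev estimate. Bounding the weight by its maximum would lose a factor $\kappa$, so we combine the Chebyshev polynomial with the classical polynomial associated with the Fejér kernel.

**Lemma 2.5** *Let $0<a\le1$ and suppose that $15\rho^k<1$. There is a polynomial $\pi$ of degree at most $k$ such that $\pi(0)=1$ and $|x\pi(x)|\le15\rho^k$ on $[a,\kappa a]$.*

**Proof.** Let $\xi=\sqrt\kappa>1$ and $i=\lfloor\xi\rfloor$. Since $i\ge\xi-1$,

$$\frac{\kappa}{i^2}\le\exp\frac{2(\xi-i)}{\xi-1},\qquad\rho^{1-i}=\Big(1+\frac2{\xi-1}\Big)^{i-1}\le\exp\frac{2(i-1)}{\xi-1}.\tag{2.13}$$

In particular $\rho^{i-1}\ge\exp(-2)>1/15$, so that $k\ge i$.

Let $T_i$ be the Chebyshev polynomial of degree $i$, and set

$$\pi_1(x)=\frac{\kappa a}{2i^2x}\Big(1-T_i\big(1-\tfrac{2x}{\kappa a}\big)\Big).$$

This polynomial has degree $i-1$, satisfies $\pi_1(0)=1$, and obeys $0\le x\pi_1(x)\le\kappa/i^2$ on $[0,\kappa a]$. Let $\pi_2$ be the Chebyshev polynomial of degree $k-i+1$ for $[a,\kappa a]$, normalized by $\pi_2(0)=1$. Its modulus on that interval is at most $2\rho^{k-i+1}$. By (2.13), $\pi=\pi_1\pi_2$ satisfies $|x\pi(x)|\le2\exp(2)\rho^k\le15\rho^k$ there. □

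We can now state our first main result.

**Theorem 2.6** *Suppose that (2.7) holds, and let $L\ge\max\{4,\ \varepsilon\|\widehat M\|^{1/2}\}$. For every $d$ and every $k\ge0$, Algorithm 2.1 uses at most $k+2\log_2\log_2L+7$ products with $M$, and its output satisfies*

$$\|\delta v-\delta v_*\|_A\le\min\left\{1,\ 15\,\Gamma\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k\right\}\|\delta v_*\|_A,\tag{2.14}$$

*where $\kappa\le(\sqrt\nu+2\varepsilon)^2$ is given by (2.8) and $\Gamma<55$. No rank condition is imposed on $H$ or $H_0$. If $\varepsilon=0$, then $\kappa=\nu$, $\Gamma=1$ and at most $k+3$ products are used.*

**Proof.** For $j=\lceil\log_2\log_2L\rceil+1\ge2$, we have $t_j\ge8\theta L\ge4L$. Hence $J\le\log_2\log_2L+2$, which gives the count of products. If $\varepsilon=0$, then $J=0$ and $\Gamma=1$.

The choice of $\alpha$ in Step 5 is at least as good as $\alpha=0$ or $\alpha=1$. The first comparison bounds the relative error by one. We may therefore assume that $15\Gamma\rho^k<1$. By the second comparison and (2.2), it suffices to bound the residual after Step 4.

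The error after Step 1 is $y=\lambda_*-d=-M\lambda_*=-H\delta v_*$, so that

$$\|y\|\le\|\delta v_*\|_A.$$

The error after Step 2 is $\Phi y$. Let $C=D^{-1/2}SD^{-1/2}$, whose spectrum lies in $[a,\kappa a]$ by Lemma 2.2, and let $\pi$ be given by Lemma 2.5. By the minimization property of MINRES, the residual $r'$ after Step 3 satisfies

$$\|D^{-1/2}r'\|\le\|C\pi(C)D^{1/2}\Phi y\|\le15\rho^k\sqrt\Gamma\,\|y\|.$$

The residual after Step 4 is $\Phi^Tr'=(D^{1/2}\Phi)^TD^{-1/2}r'$. By Lemma 2.4, its norm is at most $15\Gamma\rho^k\|\delta v_*\|_A$. □

For $H=H_0$, the choice (2.6) with $\nu=\nu_{\max}$ gives a rate at least as good as that of (2.5), although the constant in (2.5) is smaller. The gain is that (2.14) holds for every change of the Jacobian, including that in the breakdown example of Section 2.2.

Without the sweeps, the same proof gives $1+\|\widehat M\|/\theta$ in place of $\Gamma$, which is the logarithmic delay described in the introduction. The sweeps themselves are short. For instance, if $\varepsilon\|\widehat M\|^{1/2}\le10^6\theta$, then $J\le5$ and at most 13 products are spent outside Step 3, whatever the number $\ell$ of stored pairs.

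The symmetry of the two sweeps also allows us to restore (2.4) exactly.

**Corollary 2.7** *Suppose that (2.7) holds and that $\delta=15\Gamma\rho^k<1$. Replace Step 3 by the fixed iteration which multiplies the error by $\pi(D^{-1}S)$, with $\pi$ as above. Then Steps 1 to 4 define a linear map $\lambda=Gd$. This $G$ satisfies (2.4) for the new Jacobian $H$ and a symmetric positive definite $P$, and the eigenvalues of $PA$ lie in $[1-\delta,1+\delta]$.*

**Proof.** Steps 2 to 4 add to $\lambda$ a correction $Yr$, where $r$ is the residual on entry and $Y$ is a fixed matrix. Hence $G=I-YM$. Following an arbitrary initial error through these steps, as in the last proof, gives

$$S-SYS=\Psi:=\Phi^TD^{1/2}C\pi(C)D^{1/2}\Phi,\qquad\|\Psi\|\le\delta.$$

Thus $Y$ is symmetric, and $P=I-H^TYH$ is symmetric and satisfies (2.4). Since $A^{-1}=I-H^TS^{-1}H$, we have $A^{1/2}PA^{1/2}-I=Z^T\Psi Z$ with $Z=S^{-1}HA^{1/2}$. The result follows from $ZZ^T=MS^{-1}\preceq I$. □

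Each application of this $G$ costs at most $k+2J+3$ products. With it, RPCG is again equivalent to a primal conjugate-gradient method.

## 3 A Lower Bound for Methods in Dual Space

Could a better algorithm improve the rate or remove the delay? To answer this question, we call a *dual method with budget $N$* any procedure of the following kind. It receives $\widehat M$, $d$, $\nu$ and $\varepsilon$, forms at most $N$ products with $M$, and returns a vector $\lambda$, which defines $\delta v=H^T\lambda$. Its choices may be adaptive and random, and its memory and other computations are unrestricted.

Consider the problems, of all dimensions, which satisfy (2.7), $\varepsilon\|\widehat M\|^{1/2}\le L$ and $\delta v_*\ne0$. Define

$$\mathcal E_N(\nu,\varepsilon,L)=\inf_{\text{methods}}\ \sup_{\text{problems}}\ \frac{\big(\mathbb E\|\delta v-\delta v_*\|_A^2\big)^{1/2}}{\|\delta v_*\|_A}.$$

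**Theorem 3.1** *Let $\nu\ge1$ and $\varepsilon>0$, and let $\rho$ be given by (2.8). There are constants $c>0$ and $L_0\ge4$, depending only on $\nu$ and $\varepsilon$, such that, for all $L\ge L_0$ and all $N\ge0$,*

$$c\,\rho^{(N-2\log_2\log_2L)_+}\le\mathcal E_N(\nu,\varepsilon,L)\le825\,\rho^{(N-2\log_2\log_2L-7)_+}.$$

*In particular, for $0<\eta<c$, the least budget $N$ for which $\mathcal E_N\le\eta$ is*

$$\frac{\log(1/\eta)}{\log(1/\rho)}+2\log_2\log_2L+O(1),$$

*where the last term is bounded in terms of $\nu$ and $\varepsilon$ alone.*

Tridiagonal examples are classical in lower bounds of this kind (Nesterov 2004), and random rotations are a standard way of treating randomized methods. For linear systems without a preconditioner, see Dereziński, Epperly and Meyer (2026) and Shamir (2026). Our example has a central part of the classical type, which produces the rate, and two rapidly growing ends, which produce the delay. In this section, $c$ and $c'$ denote positive constants that depend only on $\nu$ and $\varepsilon$ and may change from line to line.

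Let $i\ge2$ and $p\ge0$ be integers, and let $q=i+p$. With $s$ and $h$ as in Section 2.3, set $g=(h+s)/2$ and $w=(h-s)/2+\varepsilon$. Define

$$g_0=\dots=g_i=g,\qquad g_{j+1}=2(1+g_j^2+\varepsilon^2)/\varepsilon\quad(i\le j<q),$$

$$w_0=\varepsilon/2,\qquad w_j=w\quad(1\le j<i),\qquad w_j=\varepsilon\quad(i\le j<q).$$

The sequence $g_j$ is nondecreasing. We introduce three matrices, indexed by $-q,\dots,q$.

- The matrix $K$ has diagonal entries $K_{jj}=g_{|j|}$. Its other nonzero entries are $K_{j,j+1}=K_{-j,-j-1}=-w_j$, for $0\le j<q$.
- The matrix $K_0$ has the same diagonal. Its other entries vanish, except that those in positions $(j,j+1)$ and $(-j,-j-1)$, for $1\le j<i$, equal $-(h-s)/2$.
- The matrix $\Lambda$ is diagonal, with entries $s^2$ for $|j|\le i$ and $g_{|j|}^2$ otherwise.

The block $|j|\le i$ of $K_0$ differs from $gI$ by a matrix of norm at most $(h-s)/2$, so its singular values lie in $[s,h]$. The rows of $K-K_0$ have disjoint supports and norms at most $\varepsilon$. Hence

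$$\Lambda\preceq K_0K_0^T\preceq\Lambda+(\nu-1)I,\qquad\|K-K_0\|\le\varepsilon,\qquad KK^T\succeq(s-\varepsilon)^2I,\tag{3.1}$$

where $s>\varepsilon$ by Lemma 2.2.

**Lemma 3.2** *Let $T=I+KK^T$ and $z=T^{-1}e_q$. Then $z_{-q}\ge c\rho^{2i}\|z\|^2$.*

**Proof.** The matrix $T$ is tridiagonal and invariant under the reflection $j\mapsto-j$. Its entries include

$$T_{00}=1+g^2+\varepsilon^2/2,\quad T_{jj}=1+g_j^2+w_j^2\ \ (1\le j<q),\quad T_{j,j+1}=-w_jg_{j+1}\ \ (0\le j<q).$$

It is positive definite with nonpositive off-diagonal entries. Therefore $T$ and its principal submatrices have entrywise nonnegative inverses, and in particular $z\ge0$.

For $0\le j<q$, row $j$ of $Tz=e_q$ gives $w_jg_{j+1}z_{j+1}\le T_{jj}z_j$. It follows that

$$z_1,z_2\le c'z_0,\qquad z_{j+1}\le z_j/2\quad(i\le j<q).$$

Since $g-w=s-\varepsilon$ and $g+w=h+\varepsilon$, definition (2.8) gives

$$\frac{1+g^2+w^2}{gw}=2\,\frac{\kappa+1}{\kappa-1}=\rho+\rho^{-1}.$$

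Rows $2\le j<i$ therefore read $z_{j+1}-\rho z_j=\rho^{-1}(z_j-\rho z_{j-1})$. Thus $z_{j+1}\le\rho z_j+\rho^{1-j}z_2$ for $1\le j<i$, which implies $z_j\le c'\rho^{-j}z_0$ for $0\le j\le i$.

The differences $z_j-z_{-j}$, $1\le j\le q$, solve the system with matrix $(T_{jk})_{j,k\ge1}$ and right-hand side $e_q$, so they are nonnegative. Summing two geometric series, we conclude that

$$\|z\|^2\le2\sum_{j\ge0}z_j^2\le c'\rho^{-2i}z_0^2.\tag{3.2}$$

Finally, let $z'=T^{-1}e_0$. Both $z$ and $z'$ satisfy the homogeneous equations in rows $-q,\dots,-1$, so they are proportional on the indices $-q,\dots,0$. Thus $z_{-q}z'_0=z_0z'_{-q}$. By symmetry and reflection $z'_{-q}=z_0$, while $T\succeq I$ gives $0<z_0'\le1$. Hence $z_{-q}\ge z_0^2$, and (3.2) completes the proof. □

We next add one row and one column, which carry the right-hand side.

**Lemma 3.3** *There are matrices $\mathsf H$, $\mathsf H_0$ and $\widehat{\mathsf M}=\operatorname{diag}(0,\Lambda)$ of order $2q+2$ which satisfy (2.7) and have the following properties. The matrix $\mathsf M=\mathsf H\mathsf H^T$ is nonsingular and tridiagonal. If $d$ is the first coordinate vector, then the last entry $\zeta$ of $\lambda_*$ and the last diagonal entry $\chi$ of $(\mathsf M+\mathsf M^2)^{-1}$ satisfy*

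$$\zeta^2\ge c\,\rho^{4i}\,\chi\,\|\delta v_*\|_{\mathsf A}^2>0,\qquad\mathsf A=I+\mathsf H^T\mathsf H.\tag{3.3}$$

**Proof.** Let $f=K^{-1}e_{-q}$ and $f'=K^{-1}e_q$. Substitution from the two ends shows that $f'$ vanishes at negative indices and is positive at the others. The vector $f$ is its reflection. Hence $f^Tf'=\omega^2$, where $\omega=f_0=f_0'>0$. Set

$$\mathsf H=\begin{bmatrix}\alpha\omega&\alpha f^T\\0&K\end{bmatrix},\qquad\mathsf H_0=\begin{bmatrix}0&0\\0&K_0\end{bmatrix},\qquad\varphi=\begin{bmatrix}\omega\\f\end{bmatrix},\qquad\psi=\begin{bmatrix}-\omega\\f'\end{bmatrix}.$$

For $\alpha>0$, the matrix $\mathsf H$ is nonsingular, and $\mathsf M$ is tridiagonal because $Kf=e_{-q}$. Moreover, $\mathsf H^Td=\alpha\varphi$, and $\mathsf H\psi$ is the last coordinate vector. Using $\delta v_*=\mathsf H^T\lambda_*$ and $\mathsf M+\mathsf M^2=\mathsf H\mathsf A\mathsf H^T$, we find that

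$$\zeta=\alpha\,\psi^T\mathsf A^{-1}\varphi,\qquad\chi=\psi^T\mathsf A^{-1}\psi,\qquad\|\delta v_*\|_{\mathsf A}^2=\alpha^2\varphi^T\mathsf A^{-1}\varphi.$$

Thus $\zeta^2/(\chi\|\delta v_*\|^2_{\mathsf A})$ is the squared cosine of the angle between $\varphi$ and $\psi$ in the $\mathsf A^{-1}$ inner product.

We evaluate this cosine at $\alpha=0$, where $\mathsf A=\operatorname{diag}(1,I+K^TK)$. Since $(I+K^TK)^{-1}=I-K^TT^{-1}K$,

$$\psi^T\mathsf A^{-1}\varphi=-\omega^2+f^Tf'-e_{-q}^TT^{-1}e_q=-z_{-q}.$$

By reflection, both vectors have squared norm $\omega^2+\xi$, where (3.1) gives

$$\xi=f'^T(I+K^TK)^{-1}f'=e_q^T\big((T-I)T\big)^{-1}e_q\le\big(1+(s-\varepsilon)^{-2}\big)\|z\|^2.$$

The Cauchy-Schwarz inequality gives $\omega^2=(e_0^Tf')^2\le(I+K^TK)_{00}\,\xi=(1+g^2)\xi$. By Lemma 3.2, the modulus of the cosine is therefore at least $c\rho^{2i}$.

It remains to take $\alpha>0$ without violating (2.7). Replace $K$ by $K_0+\tau(K-K_0)$ with $0<\tau<1$, and redefine $f$, $f'$ and $\omega$ accordingly. The sign pattern and the reflection symmetry are unchanged, so the first paragraph of the proof still applies. The cosine is continuous in $(\tau,\alpha)$ at $(1,0)$. We choose $\tau$ close to one, and then $\alpha>0$ small, so that the cosine retains half of its modulus and

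$$\|\mathsf H-\mathsf H_0\|\le\tau\varepsilon+\alpha\|\varphi\|\le\varepsilon.$$

Together with (3.1), this gives (2.7) and (3.3). □

The last ingredient says that information travels along a randomly rotated chain at the speed of one link per product.

**Lemma 3.4** *Let $N\ge1$ and $b=4N^2+2N$. Let $O_1,\dots,O_{N+1}$ be independent, uniformly distributed orthogonal matrices of order $b$. Fix a unit vector $u_0$ and set $u_j=O_ju_{j-1}$. Suppose that, in each of $N$ rounds, a possibly randomized procedure chooses vectors $y_j$ and $y_j'$ for all $j$, and then observes all the vectors $O_jy_j$ and $O_j^Ty_j'$. Then its output $y$ satisfies $\mathbb E\|y-u_{N+1}\|^2\ge\frac12$.*

The proof of this lemma is given in the appendix.

**Proof of Theorem 3.1.** If $N\ge2\log_2\log_2L+7$, the upper bound follows from Theorem 2.6 with $k=N-2J-3$. Otherwise it is achieved by returning $\lambda=0$.

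For the lower bound, we first choose $p$ and $i$. Let $c_1=2(1+(1+\varepsilon^2)/g^2)/\varepsilon$. Then $g_{j+1}\le c_1g_j^2$ for $j\ge i$, and $c_1g>2$. Hence $c_1g_q\le(c_1g)^{2^p}$, and

$$\varepsilon\|\Lambda\|^{1/2}\le\varepsilon g_q\le c_2^{\,2^p},\qquad c_2=g\max\{c_1,\varepsilon\}>2.$$

Take $L_0=\max\{4,c_2\}$ and

$$p=\lfloor\log_2\log_2L-\log_2\log_2c_2\rfloor,\qquad i=\max\{2,\ \lceil N/2\rceil-p\}.$$

Then

$$\varepsilon\|\Lambda\|^{1/2}\le L,\qquad2q\ge N,\qquad2i\le(N-2\log_2\log_2L)_++c'.\tag{3.4}$$

It thus suffices to prove that the relative error is at least $c\rho^{2i}$ for the budget $N'=2q$.

Number the rows and columns in Lemma 3.3 from $0$ to $N'+1$, and use the notation of Lemma 3.4 with $N'$ in place of $N$. Let $Q$ be block diagonal, with blocks $Q_0=I_b$ and $Q_j=O_jQ_{j-1}$. Consider the random problem

$$H=Q(\mathsf H\otimes I_b)Q^T,\qquad H_0=Q(\mathsf H_0\otimes I_b)Q^T,\qquad\widehat M=\widehat{\mathsf M}\otimes I_b,\qquad d=e_0\otimes u_0.$$

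Since $Q$ commutes with $\widehat M$, every realization is admissible. The data $\widehat M$ and $d$ are not random, and $\|\delta v_*\|_A$ has the same value as in Lemma 3.3.

The matrix $M$ is block tridiagonal. Its diagonal blocks are fixed multiples of $I_b$, and its block $(j,j-1)$ is a fixed multiple of $O_j$. A product with $M$ can therefore be computed from one round of Lemma 3.4.

The last block of $\lambda_*$ is $\zeta u_{N'+1}$, and the last diagonal block of $(MS)^{-1}$ is $\chi I_b$. If $\lambda^{\rm last}$ is the last block of the output, the equality in (2.2) and the Cauchy-Schwarz inequality give

$$\|\delta v-\delta v_*\|_A^2\ge\|\lambda^{\rm last}-\zeta u_{N'+1}\|^2/\chi.$$

We apply Lemma 3.4 to $\lambda^{\rm last}/\zeta$ and use (3.3) to obtain

$$\mathbb E\|\delta v-\delta v_*\|_A^2\ge\frac{\zeta^2}{2\chi}\ge c\rho^{4i}\|\delta v_*\|_A^2.$$

This expectation includes the choice of the problem, so the same bound holds for at least one realization. The lower bound now follows from (3.4). The last assertion of the theorem is obtained by solving the two bounds for $N$. □

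The case $\nu=1$ deserves a comment. Then $h=s$, the matrix $K_0$ is diagonal, and $H_0=\widehat M^{1/2}$ in our example. The lower bound therefore applies even to dual methods which know the old Jacobian completely. A primal method with that knowledge can use $P=A_0^{-1}$. Since $\|x\|_A\le(1+\varepsilon)\|x\|_{A_0}$ and conversely, the condition number of $PA$ is at most $(1+\varepsilon)^4$. Primal conjugate gradients thus reach any fixed tolerance in a number of iterations independent of $L$, whereas every dual method needs more than $2\log_2\log_2L$ products to guarantee a tolerance below $c$.

## 4 Conclusions

We have extended the convergence bound for quasi-Newton preconditioning in the dual space to the case where the Jacobian changes between outer iterations. The stored secant information defines a Nyström approximation of the old dual matrix. Given the bounds $\nu$ and $\varepsilon$, two sweeps with doubly exponential shifts turn this approximation into a method whose primal error decreases at the rate (2.8). The same construction yields a preconditioner compatible with the new Jacobian. For fixed $\nu$ and $\varepsilon>0$ and large $L$, the number of products needed to reach a small tolerance is optimal among dual methods on the class (2.7), up to an additive constant.

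Several questions remain open. The lower bound concerns the whole class (2.7) and uses matrices $\widehat M$ whose rank grows with $N$ and $L$, so it does not exclude savings when very few pairs are stored. The constants in (2.14) have not been optimized, and an adaptive choice of $\nu$ and $\varepsilon$ would be useful. Finally, the initial residual of Algorithm 2.1 may be large, and the behaviour of the sweeps in floating-point arithmetic has yet to be studied.

## Appendix: Proof of Lemma 3.4

**Proof.** By conditioning on its random choices, we may assume that the procedure is deterministic. We help it by revealing the whole of $O_n$ at the end of round $n$. Let $\mathcal F_n$ be the information available at that time. It determines $u_n$ and the queries of round $n+1$.

For $j>n$, let $\mathcal V_j^n$ be the span of the vectors $y_j$ and $O_j^Ty_j'$ from the first $n$ rounds. Its dimension is at most $2N$, and the observations of $O_j$ specify exactly its restriction to $\mathcal V_j^n$.

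Given $\mathcal F_n$, the matrices $O_j$ with $j>n$ are independent, and each is uniformly distributed among the orthogonal matrices with that restriction. This follows by induction on the rounds. Indeed, the queries are fixed given the past, and each answer involves only one matrix, so conditional independence is preserved. Moreover, a uniformly distributed isometry, conditioned on the image or preimage of one fixed vector, remains uniformly distributed between the orthogonal complements.

Let $\Pi_n$ be the orthogonal projector on $\mathcal V_{n+1}^n$, and let $x_n=\mathbb E\|\Pi_nu_n\|^2$, so that $x_0=0$. For $1\le n\le N$, write

$$u_n=O_n\Pi_{n-1}u_{n-1}+v_n,\qquad v_n=O_n(I-\Pi_{n-1})u_{n-1}.$$

Condition on $\mathcal F_{n-1}$. The first term is then known, and has norm $\|\Pi_{n-1}u_{n-1}\|$. The vector $v_n$ is uniformly distributed on a centred sphere of radius at most one, in a subspace of dimension at least $b-2N$. The projector $\Pi_n$ has rank at most $2N$ and depends only on $O_{n+1}$, so it is independent of $v_n$. The cross term in $\|\Pi_nu_n\|^2$ therefore has mean zero, and

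$$x_n\le x_{n-1}+\frac{2N}{b-2N}=x_{n-1}+\frac1{2N}.$$

Hence $x_N\le\frac12$.

The conditional mean of the unit vector $u_{N+1}$ given $\mathcal F_N$ is $O_{N+1}\Pi_Nu_N$. As the conditional mean minimizes the mean squared error, $\mathbb E\|y-u_{N+1}\|^2\ge1-x_N\ge\frac12$. □
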